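# Lattice Conditional Independence Models: A Short Proof of Their Graphical Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson, Madigan, Perlman, and Triggs proved that an acyclic digraph (ADG) is Markov equivalent to a transitive ADG, or equivalently to a lattice conditional independence (LCI) model, exactly when its essential graph avoids five induced subgraphs. We give a short proof based on one operation: *reverse, all at once, the first arrow of every induced path* $a\to b\to c$. If the five subgraphs are absent, inspection of three-vertex paths and triangles shows that the result is transitive and equivalent to the given ADG. The graphical argument needs only the Verma-Pearl criterion and the definition of the essential graph. It also yields a cubic-time test that works directly on the ADG. No assumption on densities is made.

## 1. Introduction: Transitive Markov Models.

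An LCI model, in the sense of Andersson and Perlman (1993), requires any two sets of variables in a given distributive lattice to be conditionally independent given their intersection. Andersson, Madigan, Perlman, and Triggs [AMPT] (1997) identified these models with the Markov models of transitive ADGs. Transitivity, however, is not preserved by Markov equivalence: $a\to b\to c$ and $a\leftarrow b\to c$ define the same model, and only the second is transitive. The main theorem of [AMPT] (1997), their Theorem 6.1, determines when an equivalence class $[D]$ has a transitive member, by means of five forbidden subgraphs of the essential graph $D^*$.

Their proof is the only earlier proof of the general theorem known to us. It rests on two structural results of Andersson, Madigan, and Perlman (1997): the description of $D^*$ as a chain graph with chordal components and further restrictions, and the description of $[D]$ by perfect orientations of those components. Each component is oriented by a search guided by vertex degrees. The search is shown to be exhaustive and its output to be acyclic and moral. Transitivity then follows from a case analysis combined with degree inequalities maintained by the search.

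The proof given here needs neither structural result, and it involves no search, degrees, or chordality. Instead of orienting $D^*$, it modifies $D$ in a single step. The role of the five forbidden subgraphs is only to supply a local condition on $D$ under which that step succeeds.

Several ingredients have precedents. Our derivation of the local condition adapts the containment argument in the last part of the proof in [AMPT] (1997), with neighborhoods now taken in the skeleton. The link between nested neighborhoods, chordless paths and cycles on four vertices, and transitive orientations goes back to Wolk (1962, 1965). It is used for marginal independence graphs by Pearl and Wermuth (1994), Drton and Richardson (2008, §4), and Textor, Idelberger, and Liśkiewicz (2015, §4). Castelo and Siebes (2003) describe by trees the transitive ADG models without immoralities. Treating induced paths and triangles separately is familiar from the work of Ghouila-Houri (1962) on comparability graphs, and Chickering (1995) moves within $[D]$ by reversing one arrow at a time. None of these results is assumed below.

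Section 2 recalls, with proof, why LCI models are transitive ADG models. Section 3 states what is needed about Markov equivalence, and Section 4 contains the new argument. Graph terminology is collected in the Appendix.

## 2. Lattice Conditional Independence Models and Transitive Acyclic Digraphs.

Let $V$ be finite, and let $\boldsymbol X=\times(\boldsymbol X_a\mid a\in V)$ be a product space on which regular conditional distributions exist. Subsets of $V$ stand for the corresponding sets of coordinate variables. The statement $A\perp B\mid A\cap B$ means that $A\setminus B$ and $B\setminus A$ are conditionally independent given $A\cap B$.

**Definition 2.1.** For an ADG $D$ on $V$, the *Markov model* $\mathbf M_{\boldsymbol X}(D)$ consists of the distributions on $\boldsymbol X$ with the *local Markov property*:

$$a\perp(\mathrm{nd}(a)\setminus\mathrm{pa}(a))\mid\mathrm{pa}(a)\qquad\text{for all }a\in V.$$

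Lauritzen *et al* (1990) show, without assuming densities, that this is equivalent to the *global Markov property*: for disjoint $A,B,S\subseteq V$, we have $A\perp B\mid S$ whenever $S$ separates $A$ from $B$ in the moral graph of the subgraph induced by the smallest ancestral set containing $A\cup B\cup S$.

**Definition 2.2.** Let $L$ be a finite distributive lattice whose nonzero join-irreducible elements are identified with $V$, and put $V_l:=\{a\in V\mid a\le l\}$. The *LCI model* $\mathbf L_{\boldsymbol X}(L)$ consists of the distributions on $\boldsymbol X$ such that

$$V_l\perp V_m\mid V_l\cap V_m\qquad\text{for all }l,m\in L.$$

An ADG $D$ is *Markov equivalent to an LCI model* if there is such an $L$ with $\mathbf M_{\boldsymbol X}(D)=\mathbf L_{\boldsymbol X}(L)$ for every $\boldsymbol X$.

The lattice $L$ determines a transitive ADG $T(L)$ on $V$, in which $a\to b$ iff $a<b$. By Birkhoff's representation theorem (Davey and Priestley (1990), Ch. 8), the sets $V_l$ are exactly the ancestral sets of $T(L)$, and every transitive ADG on $V$ equals $T(L)$ for some $L$. The next result is Theorem 4.1 of [AMPT] (1997); we include a condensed form of their argument for completeness.

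**Proposition 2.1.** $\mathbf L_{\boldsymbol X}(L)=\mathbf M_{\boldsymbol X}(T(L))$. Hence the LCI models are exactly the Markov models of transitive ADGs.

**Proof.** Let $A$ and $B$ be ancestral in $T(L)$, so that $A\cup B$ is ancestral too. Each edge of the moral graph on $A\cup B$ lies within a set $\{a\}\cup\mathrm{pa}(a)$ with $a\in A\cup B$, hence within $A$ or within $B$. Thus $A\cap B$ separates $A\setminus B$ from $B\setminus A$, and the global Markov property gives $A\perp B\mid A\cap B$.

Conversely, $\mathrm{nd}(a)$ is ancestral, and so is $\{a\}\cup\mathrm{pa}(a)$ by transitivity. Their intersection is $\mathrm{pa}(a)$, so the LCI condition for this pair is the local Markov property at $a$. ∎

## 3. Markov Equivalence and the Essential Graph.

Two ADGs on $V$ are *Markov equivalent* if their Markov models agree for every $\boldsymbol X$. The class of $D$ is written $[D]$. The following criterion of Verma and Pearl (1990, 1992) is the only outside result used in the graphical argument; see also Andersson, Madigan, and Perlman (1997), Theorem 2.1.

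**Theorem 3.1.** The class $[D]$ consists of all ADGs whose skeleton and immoralities are those of $D$.

**Definition 3.1.** The *essential graph* $D^*$ has the skeleton of $D$. An edge is the arrow $a\to b$ in $D^*$ if it has that direction in every member of $[D]$. It is the line $a — b$ if each direction occurs in some member.

**Definition 3.2.** A *vee* is a triple $(a,b,c)$ of distinct vertices such that $a$ and $c$ are adjacent to $b$ but not to each other. In a digraph, each vee is of one of three kinds, up to interchanging its ends:

$$\textit{immorality: } a\to b\leftarrow c,\qquad \textit{fork: } a\leftarrow b\to c,\qquad \textit{chain: } a\to b\to c.$$

The ends of a chain are therefore always non-adjacent, and *an ADG is transitive iff it has no chain*. Two consequences of Theorem 3.1 are immediate.

(3.1) If a vee $(a,b,c)$ is not an immorality of $D$, then every member of $[D]$ that contains $a\to b$ also contains $b\to c$.

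(3.2) Both arrows of an immorality of $D$ are arrows of $D^*$. Hence a vee that contains a line of $D^*$ is not an immorality of $D$.

## 4. The Characterization Theorem.

Let $N[a]$ consist of $a$ and all vertices adjacent to $a$. This set depends only on the skeleton. The equivalence of (i), (ii), and (iii) below is Theorem 6.1 of [AMPT] (1997), and (iv) is the local condition through which we prove it.

**Theorem 4.1.** For any ADG $D$, the following are equivalent.

(i) $D$ is Markov equivalent to an LCI model.

(ii) $[D]$ contains a transitive ADG.

(iii) $D^*$ has no induced subgraph of any of the following forms:

$$(\alpha):\ a\to b\to c\qquad\quad(\beta):\ \begin{array}{ccc}a&\to&d\\ |&&\uparrow\\ b&—&c\end{array}\qquad\quad(\gamma):\ a\leftarrow b — c\to d$$

$$(\delta):\ a — b — c\to d\qquad\quad(\varepsilon):\ a — b — c — d$$

(iv) For every chain $a\to b\to c$ of $D$, the arrow $a\to b$ belongs to no immorality of $D$, and $N[a]\subseteq N[b]$.

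A chain of $D$ must become a fork in any transitive member of $[D]$. The following rule makes these forced changes and no others.

**The Reversal Rule.** Call an arrow $a\to b$ of $D$ *leading* if $D$ has a chain $a\to b\to c$. Let $D^\circ$ be the digraph obtained by reversing all leading arrows of $D$ simultaneously.

**Fact 1.** If (iv) holds, then $D^\circ$ has the same immoralities as $D$ and has no chain.

**Proof.** An arrow $b\to c$ from the middle of a vee $(a,b,c)$ to an end is not leading, by (iv), because $a\in N[b]\setminus N[c]$. The arrows of an immorality are not leading either, again by (iv). Thus forks and immoralities are unchanged, while in each chain exactly the first arrow is reversed, producing a fork. ∎

**Fact 2.** If (iv) holds, then $D^\circ$ has no directed cycle of length three.

**Proof.** Since $D$ is acyclic, any triangle can be labeled so that its arrows in $D$ are $a\to b$, $b\to c$, and $a\to c$. It becomes a directed cycle only if $a\to c$ alone is reversed, or the other two arrows alone are reversed.

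Suppose that $a\to c$ is leading, with chain $a\to c\to d$. If $b$ and $d$ are non-adjacent, then $b\to c\to d$ is a chain. If they are adjacent, then $b\to d$ by the acyclicity of $D$, so $a\to b\to d$ is a chain. In either case a second arrow of the triangle is leading.

Suppose that $a\to b$ and $b\to c$ are leading, the latter with chain $b\to c\to d$. Then $d\notin N[b]$, and $N[a]\subseteq N[b]$ by (iv). Hence $a\to c\to d$ is a chain, and $a\to c$ is leading as well. ∎

**Proposition 4.1.** If (iv) holds, then $D^\circ$ is a transitive ADG in $[D]$.

**Proof.** Let $a\to b$ and $b\to c$ be arrows of $D^\circ$. By Fact 1, $a$ and $c$ are adjacent, and by Fact 2 their edge is $a\to c$. So $D^\circ$ is transitive. It is also acyclic, since transitivity would shorten any directed cycle to one of length three. Fact 1 and Theorem 3.1 now give $D^\circ\in[D]$. ∎

**Proof of Theorem 4.1.** Proposition 2.1 gives (i) ⇔ (ii), and Proposition 4.1 gives (iv) ⇒ (ii).

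(ii) ⇒ (iii). An induced $(\alpha)$ is a chain in every member of $[D]$. In each of $(\beta)$–$(\varepsilon)$, the vees $(a,b,c)$ and $(b,c,d)$ contain the line $b — c$. By (3.2) and (3.1), every member of $[D]$ then contains the chain $b\to c\to d$ or the chain $c\to b\to a$, according to the direction it gives that line. So if any of the five forms occurs, no member is transitive.

(iii) ⇒ (iv). Let $b\to c\to d$ be a chain of $D$. If $b\to c$ were an arrow of $D^*$, then $c\to d$ would be one too by (3.1), giving $(\alpha)$. So $b — c$ is a line of $D^*$, and by (3.2) the arrow $b\to c$ belongs to no immorality of $D$.

It remains to show that $N[b]\subseteq N[c]$. Suppose that $a\in N[b]\setminus N[c]$. Then $a,b,c,d$ are distinct and $(a,b,c)$ is a vee. Some member of $[D]$ contains $c\to b$, hence also $b\to a$ by (3.2) and (3.1), while $D$ itself contains $c\to d$. Therefore $D^*$ contains

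$$(a\leftarrow b\ \text{ or }\ a — b),\qquad b — c,\qquad(c\to d\ \text{ or }\ c — d).\tag{4.1}$$

If $a$ and $d$ are non-adjacent, the four vertices induce $(\gamma)$, $(\delta)$, or $(\varepsilon)$, up to reflection.

If $a$ and $d$ are adjacent, the four vertices form a chordless cycle in the skeleton. As $D$ is acyclic, one of them receives both of its cycle edges in $D$, and so is the middle of an immorality. By (3.2) it is neither $b$ nor $c$. By the symmetry of (4.1) we may take it to be $d$, so that $a\to d\leftarrow c$ occurs in $D^*$. Now $a — b$ gives $(\beta)$, while $a\leftarrow b$ gives the induced subgraph $b\to a\to d$, which is $(\alpha)$.

Each case contradicts (iii), so $N[b]\subseteq N[c]$. ∎

For example, let $D$ consist of $b\to a\to c$ together with arrows from $a$, $b$, and $c$ to a fourth vertex $d$. Its only leading arrow is $b\to a$, condition (iv) holds, and reversing that arrow gives a transitive member of $[D]$. The path $a\to b\to c\to d$ fails (iv), because $b\to c$ is leading and $a\in N[b]\setminus N[c]$.

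**Corollary 4.1.** An ADG is Markov equivalent to an LCI model iff each of its induced subgraphs on at most four vertices is.

**Proof.** A violation of (iv) consists of a chain and one further vertex, and depends only on the subgraph that these four vertices induce. ∎

**Remark 4.1.** Let $n=|V|$. Given the adjacency matrix of $D$ and an arrow $a\to b$, one pass through $V$ decides whether the arrow is leading, whether it belongs to an immorality, and whether $N[a]\subseteq N[b]$. Thus $O(n^3)$ operations suffice to test (iv) and, if it holds, to produce the equivalent transitive ADG $D^\circ$. The ancestral sets of $D^\circ$ form a lattice that defines the LCI model. By comparison, the test in [AMPT] (1997), Remark 6.1, first constructs $D^*$ and then examines it in $O(n^4)$ operations.

## Appendix: Graphs.

All graphs are finite and have no loops. Two distinct vertices are joined by at most one edge, either a *line* $a — b$ or an *arrow* $a\to b$, and are then *adjacent*. The *skeleton* is obtained by turning every arrow into a line. The subgraph *induced* by a set of vertices retains all edges between them. A *digraph* has only arrows, and an *ADG* is a digraph with no directed cycle. A digraph is *transitive* if $a\to b$ and $b\to c$ imply $a\to c$.

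In an ADG, $\mathrm{pa}(a)$ is the set of vertices $b$ with $b\to a$, and $\mathrm{nd}(a)$ is the set of vertices other than $a$ that cannot be reached from $a$ by a directed path. A set $A$ is *ancestral* if $\mathrm{pa}(a)\subseteq A$ for all $a\in A$. The *moral graph* is the undirected graph in which two distinct vertices are adjacent iff both lie in some set $\{a\}\cup\mathrm{pa}(a)$. In an undirected graph, $S$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $S$.
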